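# The Price of Doubting Independent Tests: Sharp Software Reliability Bounds under a Cap on Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Failure-free testing supports a reliability claim only if unreliable software would probably have failed. We determine how probable that is when independence is replaced by a single condition: functions of the past outcomes and functions of the future outcomes have correlation at most $\rho\in(0,1)$. Let $-\gamma<0<a$ be the two roots in $(-1,\infty)$ of $\Gamma(1+z/2)^2/\Gamma(1+z)=\rho$. If every demand fails with probability at least $x\le 1/2$, the largest possible probability of $n$ failure-free demands is $(1+nx^{1/\gamma})^{-a}$, up to factors depending only on $\rho$. Neither stationarity nor a Markov property is assumed. For stationary outcomes, this gives an exact threshold for conservative Bayesian assessment. Suppose the assessor has any doubt about independence, and has a prior density comparable to $x^{\alpha-1}$ on $(0,1/2]$ for the probability of failure on demand (*pfd*). Conservative confidence in a *pfd* bound $b\le1/4$ then tends to one if $\rho<\Gamma(1+\alpha/2)^2/\Gamma(1+\alpha)$, and to zero if $\rho$ exceeds this value. For a uniform prior the threshold is $\pi/4$. For stationary outcomes with a nonincreasing cap $r(d)$ at lag $d$, the usual order of $1/b$ tests suffices at a fixed confidence level exactly when $\sum_d r(d)/d<\infty$.

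## 1 Introduction

Suppose an on-demand system has passed $n$ tests, and an assessor wants to claim that its *pfd* is at most $b$. If the outcomes are independent and identically distributed (i.i.d.), about $b^{-1}\ln(1/\delta)$ tests give confidence $1-\delta$. An assessor can seldom be certain that they are.

Salako and Zhao [1] brought this uncertainty into the assessment, using conservative Bayesian inference (CBI) and the two-state Markov model of Klotz [2]. They found that any prior belief in positive dependence eventually drives conservative confidence to zero. Their worst case is a perfectly correlated chain, which repeats its first outcome forever. They also noted that the Klotz model is itself open to doubt, since it excludes non-stationary behaviour and dependence over long runs of demands.

Two questions follow. How much dependence must an assessor rule out before testing builds confidence again? And how much testing is then needed, if no parametric model is trusted?

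We answer both, measuring dependence by the maximal correlation between past and future outcomes. In the Klotz model, this is the absolute correlation between successive tests. The contributions are:

1. the worst-case probability of failure-free testing, up to constant factors, over all outcome processes that obey a correlation cap, and hence the order of the number of tests needed (Theorem 1, Corollary 1);
2. the exact cap at which conservative confidence switches from tending to one to tending to zero, for stationary outcomes and a class of priors that includes every Beta prior (Theorem 2);
3. for stationary outcomes and lag-dependent caps, a necessary and sufficient condition for the i.i.d. order of $1/b$ tests to suffice (Theorem 3).

Section 2 gives context and Section 3 reviews the assessment problem. Section 4 defines the model and Section 5 states the theorems. These are applied in Section 6 and discussed in Section 7, and Section 8 concludes. The appendices contain the proofs.

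## 2 Related Work

### 2.1 Dependent Outcomes in Reliability Assessments

CBI originates with Bishop *et al.* [3], and Salako and Muhammad [4] give a recent general treatment for Bernoulli trials. The closest work to ours is [1] and its sequel [5], which adds observed failures and partially specified priors. Both use the Klotz model. Recent studies treat software that learns during operation [6], and tests correlated through one latent factor [7]. In contrast to these works, we optimise over every outcome process that satisfies a correlation cap.

### 2.2 Maximal Correlation and Waiting Times

Our dependence measure is the coefficient of Kolmogorov and Rozanov [8]; see Bradley's survey [9]. Waiting times for events have been studied under mixing conditions [10], [11]. Hammond, Mossel and Pete [12] bound them for stationary Markov processes, assuming either a spectral gap or decaying pairwise correlations. Theorem 1 assumes no Markov structure and no decay.

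Under a cap alone, the standard tool is to compare two adjacent blocks and double their length repeatedly. This gives the exponents $\log_2(1/\rho)$ and $\log_2(2-\rho)$ in place of our $a$ and $\gamma$. Table 1 shows the gap. We know of no earlier determination of the sharp exponents.

The sufficiency half of Theorem 3(ii) is a classical variance estimate going back to Ibragimov [13]. Our contribution there is the converse.

### 2.3 Techniques

Our test functions and Schur estimates are of the kind used for Hilbert-type inequalities [14]. Truncating a test function to turn a spectral bound into a tail bound is familiar from Poincaré inequalities; Li and Wang [15] do so at the critical exponent. Appendix F uses the standard Fock space representation of Poisson functionals [16].

## 3 Review: Conservative Reliability Assessment

Let $T_i=1$ if the $i$th demand fails and $T_i=0$ otherwise. Put $N_n=T_1+\dots+T_n$.

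In classical assessment one fixes a family of possible outcome processes. The *test budget* $n^*(b,\delta)$ is the least $n$, possibly infinite, such that $P(N_n=0)\le\delta$ for every process in the family whose demands each fail with probability at least $b$.

In Bayesian assessment, the law of the process is unknown and has a prior distribution. For stationary laws, let $X$ denote the *pfd*. The assessor's prior knowledge (PK) defines a set $\mathcal D$ of priors. Suppose the assessor learns that the system passed a test allowing at most $k$ failures, so that $k=0$ is failure-free testing. The conservative confidence is

$$
\inf_{\mathcal D}P(X\le b\mid N_n\le k)=\frac1{1+Q_n},\qquad
Q_n=\sup_{\mathcal D}\frac{P(X>b,\ N_n\le k)}{P(X\le b,\ N_n\le k)}. \tag{1}
$$

We write $u\asymp v$ when $u/v$ lies between two positive constants.

## 4 A Nonparametric Model of Testing Outcomes

Fix $\rho\in(0,1)$. A finite or infinite sequence of outcomes is **$\rho$-bounded** if

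$$
|\operatorname{Cov}(F,G)|\le\rho\sqrt{\operatorname{Var}F\,\operatorname{Var}G} \tag{2}
$$

for every $t$, every bounded function $F$ of $(T_i)_{i\le t}$, and every bounded function $G$ of $(T_i)_{i>t}$. This is a condition on the system's true law, and not on the assessor's mixture of laws.

More generally, let $r(1)\ge r(2)\ge\cdots$ lie in $[0,1]$. The sequence **obeys the profile $r$** if, for each $d$, (2) holds with $r(d)$ in place of $\rho$ whenever $G$ depends only on $(T_i)_{i\ge t+d}$.

For example, take a Klotz chain with *pfd* $x$ and $P(T_{i+1}=1\mid T_i=1)=\lambda$. By the Markov property, it is $\rho$-bounded exactly when $|\lambda-x|/(1-x)\le\rho$. In that case

$$
P(N_n=0)=(1-x)\Big(1-\frac{(1-\lambda)x}{1-x}\Big)^{n-1}\le e^{-(1-\rho)nx}. \tag{3}
$$

The general case is governed by the function

$$
R(z)=\frac{\Gamma(1+z/2)^2}{\Gamma(1+z)},\qquad z>-1 .
$$

Since $\log\Gamma$ is strictly convex, $R$ increases on $(-1,0]$ and decreases on $[0,\infty)$. It equals $1$ at zero and tends to $0$ at both ends. So there are unique $\gamma\in(0,1)$ and $a>0$, continuous in $\rho$, with

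$$
R(-\gamma)=R(a)=\rho. \tag{4}
$$

## 5 Conservative Confidence Bounds

### 5.1 The Worst-case Likelihood

**Theorem 1.** *For each $\rho\in(0,1)$ there are constants $c,C>0$, depending only on $\rho$, such that the following hold.*

*(i) Let the outcomes be $\rho$-bounded, not necessarily stationary, with $P(T_i=1)\ge x>0$ for every $i$. For all $n\ge1$ and $k\ge0$,*

$$
P(N_n\ge1)\ge c\min\{1,\,xn^\gamma\}, \tag{5}
$$

$$
P(N_n\le k)\le C\Big(1+\frac{nx^{1/\gamma}}{k+1}\Big)^{-a}. \tag{6}
$$

*(ii) For every $x\in(0,1/2]$ there is a stationary $\rho$-bounded renewal process with pfd $x$ such that, for all $n\ge1$,*

$$
P(N_n\ge1)\le Cxn^\gamma,\qquad P(N_n=0)\ge c\,(1+nx^{1/\gamma})^{-a}.
$$

The proof is in Appendices A–D.

**Corollary 1.** *For the family of all $\rho$-bounded processes, and for its stationary subfamily,*

$$
n^*(b,\delta)\asymp b^{-1/\gamma}\,\delta^{-1/a}\qquad(0<b,\delta\le1/2),
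$$

*with constants depending only on $\rho$.*

### 5.2 The Threshold for Conservative Confidence

Our assessor holds three beliefs.

**Prior Knowledge 1** (prior for the *pfd*). $X$ has a given density $f$, with $f(x)\asymp x^{\alpha-1}$ on $(0,1/2]$ for some $\alpha>0$.

**Prior Knowledge 2** (doubt about independence). With prior probability at least $1-\phi$, the outcomes are i.i.d. Here $0<\phi\le1$.

**Prior Knowledge 3** (cap on correlation). With prior probability one, the outcomes are stationary and $\rho$-bounded.

**Theorem 2.** *Under PKs 1–3, for all $b\in(0,1/4]$ and $n\ge1$,*

$$
Q_n\asymp\Big(n+\frac1b\Big)^{\alpha}\int_b^{1/2}\frac{x^{\alpha-1}\,dx}{(1+nx^{1/\gamma})^{a}}, \tag{7}
$$

*with constants depending only on $\rho,\phi,f,k$. For fixed $b$ and $k$, it follows that $Q_n\asymp n^{\alpha-a}$. Hence, as $n\to\infty$, conservative confidence*

- *tends to one if $\rho<R(\alpha)$;*
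- *stays bounded away from zero and one if $\rho=R(\alpha)$;*
- *tends to zero if $\rho>R(\alpha)$.*

**Corollary 2.** *In Theorem 2, suppose $\rho<R(\alpha)$. For all sufficiently small $\delta$, uniformly in $b\le 1/4$, the least $n$ giving conservative confidence at least $1-\delta$ has order*

$$
b^{-(a/\gamma-\alpha)/(a-\alpha)}\ \delta^{-1/(a-\alpha)}.
$$

Theorem 2 and both corollaries are proved in Appendix E.

### 5.3 Caps that Depend on the Lag

An assessor may be unable to limit the dependence between nearby tests, yet be able to limit it between distant ones.

**Theorem 3.** *Consider the stationary processes that obey a given nonincreasing profile $r$.*

*(i) Use this family in PK 3, keep PKs 1 and 2, and fix $b\le1/4$ and $k$. If $r(d)\to\rho\in(0,1)$, then $Q_n=n^{\alpha-a+o(1)}$. If $r(d)\to0$, then $Q_n$ decays faster than every power of $n$.*

*(ii) Fix $\delta\in(0,1)$ and let $b\to0$. If $\sum_d r(d)/d<\infty$, then $n^*(b,\delta)=O(1/b)$. Otherwise $b\,n^*(b,\delta)\to\infty$.*

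The proof is in Appendix F.

### 5.4 Conservative Beliefs under a Cap

Here is the idea behind $R$. Choose a uniformly random moment inside a long run of successes. Let $A$ be the elapsed part of the run and $B$ the remaining part. Whatever the run's length,

$$
\frac{\mathbb E[A^{s}B^{s}]}{\mathbb E[A^{2s}]}\approx\frac{\int_0^1u^s(1-u)^s\,du}{\int_0^1u^{2s}\,du}=R(2s).
$$

Now $A$ belongs to the past and $B$ to the future. When $R(2s)>\rho$, the cap therefore prevents rare runs from dominating $\mathbb E A^{2s}$. Positive $s$ limits very long runs, which gives $a$. Negative $s$ limits tight clusters of failures, which gives $\gamma$.

The process in Theorem 1(ii) reaches both limits. In it, demands fail with a hidden probability that is redrawn after each failure. Large draws produce bursts of failures, and small draws produce long quiet periods. One prior built from these processes attains the order in (7) for every $n$.

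## 6 Results: Assessment Using the Theorems

### 6.1 The Cost of Dependence

**Table 1.** Sharp exponents and those obtained by doubling. Decimals are rounded.

| $\rho$ | $a$ | $\log_2(1/\rho)$ | $\gamma$ | $\log_2(2-\rho)$ |
|---|---|---|---|---|
| $1/20$ | 6 | 4.32 | 0.98 | 0.96 |
| $1/6$ | 4 | 2.58 | 0.94 | 0.87 |
| $1/2$ | 2 | 1 | 0.79 | 0.58 |
| $\pi/4$ | 1 | 0.35 | 0.57 | 0.28 |

By (3), a cap within the Klotz model costs only a constant factor in the test budget. Without that model, every positive cap changes the order of the budget. At $\rho=1/2$, for example, the order is approximately $b^{-1.27}\delta^{-1/2}$, in place of $b^{-1}\ln(1/\delta)$.

### 6.2 Sensitivity to Prior Beliefs

The examples in [1] use three Beta priors, each with mean about $10^{-4}$. They tolerate very different amounts of dependence.

**Table 2.** Critical caps for the priors of [1].

| Prior | $R(\alpha)$ |
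|---|---|
| Beta(2, 20000) | $1/2$ |
| Beta(1, 10000) | $\pi/4$ |
| Beta(0.1, 1000) | $\approx0.996$ |

A long failure-free record has two competing explanations. Very reliable software accounts for it with probability of order $n^{-\alpha}$. Unreliable software in a quiet period can account for it with probability of order $n^{-a}$. The threshold is the cap at which these orders agree. It does not depend on $b$, on $k$, or on the size of the doubt $\phi>0$.

## 7 Discussion

### 7.1 Skepticism about the Markov Assumption

Salako and Zhao propose checking a doubtful assumption by enlarging the model a little at a time. Our results show that the conclusion can depend on where one stops. Take a uniform prior and a cap of $0.8$. Within the Klotz model, (3) makes conservative confidence tend to one exponentially fast. Over all stationary processes with the same cap it tends to zero, because $0.8>\pi/4$.

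Theorem 1(i) gives the enlargement an endpoint. Extra states, longer memory and time variation are all covered, provided the cap and the lower bound on failure probabilities hold.

### 7.2 Limitations and Future Work

The cap is prior knowledge, and needs evidence of its own. The theorems determine exponents and thresholds exactly, but we have not evaluated the constants. They are therefore not numerical test plans.

For $k>0$, Theorem 2 conditions on passing the test, and not on the positions of the failures. Bound (6) is sharp for each fixed $k$. We have not determined the sharp bound when $k$ is proportional to $n$.

## 8 Conclusions

A cap on past–future correlation is enough for failure-free testing to support classical reliability claims, without a parametric model. The cost is set by the two roots of (4). For stationary outcomes and priors satisfying PK 1, conservative Bayesian confidence under a constant cap tends to one exactly when the cap is below $R(\alpha)$. The i.i.d. order of $1/b$ tests is retained exactly when the lag-dependent caps satisfy $\sum_d r(d)/d<\infty$.

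## Appendix A: Inequalities for Cuts and Runs

In Appendices A–D, all constants depend only on $\rho$, and $C$ may change from line to line.

We use one closure property repeatedly. If $T$ is $\rho$-bounded and $I_1<I_2<\cdots$ are disjoint intervals, then the indicators of "some failure in $I_j$" are also $\rho$-bounded. This is immediate from (2).

Put $H(F,G)=FG-\frac\rho2(F^2+G^2)$. *Cut $t$* is the position between demands $t$ and $t+1$.

**Lemma 1.** *If $F$ and $G$ depend on opposite sides of a cut in a $\rho$-bounded sequence, then $\mathbb EH(F,G)\le(1-\rho)\,\mathbb EF\,\mathbb EG$.*

*Proof.* By (2), $\operatorname{Cov}(F,G)\le\frac\rho2(\operatorname{Var}F+\operatorname{Var}G)$. Expand, and use $(\mathbb EF)^2+(\mathbb EG)^2\ge2\,\mathbb EF\,\mathbb EG$. ∎

A run of $\ell\ge0$ successes has $\ell+1$ cuts, counting both ends. For a function $g$ on the nonnegative integers, the sum over these cuts is

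$$
q_g(\ell)=\sum_{i=0}^{\ell}H\big(g(i),g(\ell-i)\big)=\sum_{i=0}^\ell g(i)g(\ell-i)-\rho\sum_{i=0}^\ell g(i)^2 .
$$

For $s>-1$, let $w_s(i)$ be the coefficient of $u^i$ in $(1-u)^{-1-s}$:

$$
w_s(i)=\frac{\Gamma(i+1+s)}{\Gamma(1+s)\,i!}\asymp(i+1)^s .
$$

**Lemma 2.** *For all $\ell\ge0$:*

*(i) if $g=w_{-\gamma/2}$, then $q_g(\ell)\ge1-\rho$;*

*(ii) if $m\ge1$ and $g(i)=w_{a/2}(\min\{i,m\})$, then $q_g(\ell)\ge(1-\rho)\,g(m)^2(\ell+1-2m)_+$.*

*Proof.* Let $2s\in\{-\gamma,a\}$. Comparing coefficients in $(1-u)^{-2-2s}$ gives

$$
\sum_{i=0}^\ell w_s(i)w_s(\ell-i)=\sum_{i=0}^\ell w_{2s}(i).
$$

Log-convexity gives $\Gamma(i+1+s)^2\le\Gamma(i+1)\Gamma(i+1+2s)$. Since $R(2s)=\rho$, this says that $\rho\,w_s(i)^2\le w_{2s}(i)$. Therefore

$$
q_{w_s}(\ell)=\sum_{i=0}^\ell\big(w_{2s}(i)-\rho\,w_s(i)^2\big) \tag{8}
$$

has nonnegative terms, the first being $1-\rho$. This proves (i).

For (ii), note that $g$ is nondecreasing. Set $g(-1)=q_g(-1)=0$ and

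$$
D(\ell)=q_g(\ell)-q_g(\ell-1)=\sum_{i=0}^{\min\{\ell,m\}}\big(g(i)-g(i-1)\big)g(\ell-i)-\rho\,g(\ell)^2 .
$$

For $\ell\le m$, (8) gives $D(\ell)\ge0$. For $\ell\ge m$, the displayed expression is nondecreasing in $\ell$. For $\ell\ge2m$, it equals $(1-\rho)g(m)^2$. Summing the increments proves (ii). ∎

## Appendix B: Proof of (5)

For an interval $I$, let $p(I)$ be the probability of a failure in $I$, and put $p=p([1,n])$. Set $y_0=0$. For $1\le j\le n$, set

$$
y_j=\max\Big\{m^\gamma\min_{i\le m}p(I_i)\ :\ m\ge1,\ \ I_1<\dots<I_m\text{ nonempty intervals in }[1,j]\Big\}.
$$

Singletons give $y_n\ge xn^\gamma$. Deleting the last interval and using $m^\gamma\le(m-1)^\gamma+1$ gives $y_j\le y_{j-1}+p$. We will show that, for a constant $K\ge1$,

$$
y_j\le K\big(p+y_j^{2-\gamma}\big)\qquad\text{for all }j. \tag{9}
$$

This implies (5), as follows. Let $\eta=(2K)^{-1/(1-\gamma)}$. By (9), $y_j\le\eta$ implies $y_j\le2Kp$. If $y_n\le\eta$, then $p\ge xn^\gamma/(2K)$. Otherwise, the first $j$ with $y_j>\eta$ satisfies $\eta<y_{j-1}+p\le(2K+1)p$.

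It remains to prove (9). Fix $j\ge1$ and a maximising family $I_1,\dots,I_m$. Write $\xi=\min_ip(I_i)$ and $y=y_j=\xi m^\gamma$. Let $U_i$ indicate a failure in $I_i$. The sequence $U_1,\dots,U_m$ is $\rho$-bounded.

**Step 1: few windows are likely to fail.** For $1\le t<m$, let $p_t(\ell)$ be the probability that $U$ has a failure in $(t-\ell,t]\cap[1,m]$.

Windows whose values of $t$ agree modulo $\ell$ are disjoint, and they span disjoint intervals of the original demands. By maximality of $y$, at most $(y/u)^{1/\gamma}$ of them have $p_t(\ell)\ge u$. Thus

$$
\#\{t:p_t(\ell)\ge u\}\le m\min\{1,(\xi\ell^\gamma/u)^{1/\gamma}\}.
$$

Integrate against $(2-\gamma)u^{1-\gamma}\,du$, noting that $2-\gamma<1/\gamma$. This gives

$$
\sum_tp_t(\ell)^2\le\sum_tp_t(\ell)^{2-\gamma}\le\frac{m\,(\xi\ell^\gamma)^{2-\gamma}}{(1-\gamma)^2}. \tag{10}
$$

**Step 2: the test functions have small means.** Let $g=w_{-\gamma/2}$. Put $F_t=g(i)$ if the last failure of $U$ before cut $t$ is at $t-i$. Put $G_t=g(i)$ if the first failure after the cut is at $t+1+i$. Each is zero if there is no such failure.

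Since $g(i)\le C(i+1)^{-\gamma/2}$,

$$
\mathbb EF_t\le C\sum_{\ell}\ell^{-\gamma/2}p_t(\ell),
$$

where $\ell$ runs over $1,2,4,\dots$ up to $2m$. By Minkowski's inequality and (10),

$$
\sum_t(\mathbb EF_t)^2\le Cm\,\xi^{2-\gamma}\Big(\sum_\ell\ell^{\gamma(1-\gamma)/2}\Big)^2\le Cm^{1-\gamma}y^{2-\gamma}.
$$

The same argument applies to $G_t$. Lemma 1 and Cauchy–Schwarz now give

$$
\mathbb E\sum_tH(F_t,G_t)\le Cm^{1-\gamma}y^{2-\gamma}. \tag{11}
$$

**Step 3: a bound for each outcome sequence.** Let $N'=\sum_iU_i$. If $N'=0$, every $H(F_t,G_t)$ vanishes. Otherwise, each of the $N'-1$ runs between consecutive failures contributes at least $1-\rho$, by Lemma 2(i). The cuts before the first failure and after the last together contribute at least

$$
-\rho\sum_{i<m}g(i)^2\ge-Cm^{1-\gamma}.
$$

Hence

$$
\sum_tH(F_t,G_t)\ge(1-\rho)N'-Cm^{1-\gamma}\mathbf 1_{N'\ge1}.
$$

We have $\mathbb EN'\ge m\xi=m^{1-\gamma}y$ and $P(N'\ge1)\le p$. Take expectations, compare with (11), and divide by $m^{1-\gamma}$. This proves (9). ∎

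## Appendix C: Proof of (6)

Let $\varepsilon\in(0,1)$ be a valid constant in (5). Steps 1 and 2 concern $\rho$-bounded sequences whose failure probabilities are all at least $\varepsilon$. Let $S(n)$ be the supremum of $P(N_n=0)$ over such sequences of length $n$. It is nonincreasing in $n$.

Write $w=w_{a/2}$ and

$$
W(m)=1+\sum_{i=1}^m\big(w(i)-w(i-1)\big)S(i).
$$

**Step 1: summing over cuts.** For $0\le t\le n$, let $A_t$ and $B_t$ count the consecutive successes immediately before and after cut $t$, within $[1,n]$. Let $g(i)=w(\min\{i,m\})$. Since $P(A_t\ge i)$ and $P(B_t\ge i)$ are at most $S(i)$, both $\mathbb Eg(A_t)$ and $\mathbb Eg(B_t)$ are at most $W(m)$.

The failures divide the demands into $N_n+1$ possibly empty runs. Their lengths $\ell_j$ satisfy $\sum_j(\ell_j+1)=n+1$. By Lemma 2(ii),

$$
\sum_{t=0}^nH\big(g(A_t),g(B_t)\big)=\sum_jq_g(\ell_j)\ge(1-\rho)\,w(m)^2\big(n+1-2m(N_n+1)\big)_+ .
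$$

By Lemma 1, the left side has expectation at most $(1-\rho)(n+1)W(m)^2$. Therefore

$$
P(N_n\le k)\le\frac{2W(m)^2}{w(m)^2}\qquad\text{whenever }n\ge4m(k+1). \tag{12}
$$

**Step 2: $W$ is bounded.** Apply Lemma 1 to the indicators that two adjacent blocks of length $m$ are failure-free. Since $S(m)\le1-\varepsilon$,

$$
S(2m)\le\rho S(m)+(1-\rho)S(m)^2\le\big(1-(1-\rho)\varepsilon\big)S(m).
$$

So $S(m)\to0$. As $w(m)\to\infty$, the weighted averages $z_j=W(2^j)/w(2^j)$ also tend to zero.

For $m=2^j\ge4$, use (12) with $k=0$ to obtain

$$
W(2m)-W(m)\le w(2m)S(m)\le\frac{2w(2m)W(m/4)^2}{w(m/4)^2}\le Cz_jW(m).
$$

Thus $W(2^{j+1})\le(1+Cz_j)W(2^j)$. Because $z_j\to0$, this first gives $W(2^j)=e^{o(j)}$. Then $z_j\le2^{-ja/2}e^{o(j)}$ is summable, and the same recursion shows that $W$ is bounded.

Take $m=\lfloor n/(4(k+1))\rfloor$ in (12), the case $m=0$ being trivial. We obtain

$$
P(N_n\le k)\le C\big(1+n/(k+1)\big)^{-a}. \tag{13}
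$$

**Step 3: general $x$.** Group the demands into blocks of length $L=\lceil x^{-1/\gamma}\rceil\le2x^{-1/\gamma}$. By (5), each block contains a failure with probability at least $\varepsilon$. The block indicators are $\rho$-bounded. If $N_n\le k$, at most $k$ of the first $\lfloor n/L\rfloor$ blocks contain failures. Apply (13) to the blocks, and use

$$
1+\frac{\lfloor n/L\rfloor}{k+1}\ge\max\Big\{1,\frac{n}{L(k+1)}\Big\}.
$$

This proves (6). ∎

## Appendix D: Proof of Theorem 1(ii)

Write $\langle g\rangle_\theta=\int_0^\infty g(u)\,\theta e^{-\theta u}du$. Define the finite measure

$$
\nu(d\theta)=\big(\theta^{a-1}\mathbf 1_{0<\theta<1}+\theta^{-\gamma-1}\mathbf 1_{\theta>1}\big)\,d\theta .
$$

**Lemma 3.** *There is $K>0$ such that, for all bounded measurable $g$,*

$$
\int\langle g\rangle_\theta^2\,d\nu\le\rho\int\langle g^2\rangle_\theta\,d\nu+K\langle g^2\rangle_1 .
$$

*Proof.* We treat the two parts of $\nu$ separately and add the results. Let $(z,J)$ be $(a,(0,1))$ or $(-\gamma,(1,\infty))$, and put $s=z/2$.

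Suppose $h>0$ satisfies $\langle h\rangle_\theta\le\Gamma(1+s)\theta^{-s}$ on $J$. The function $u^s$ does so with equality. By Cauchy–Schwarz, $\langle g\rangle_\theta^2\le\langle h\rangle_\theta\langle g^2/h\rangle_\theta$. Hence

$$
\int_J\langle g\rangle_\theta^2\,\theta^{z-1}d\theta\le\int_0^\infty g(u)^2\,\Psi(u)\,du,\qquad
\Psi(u)=\frac{\Gamma(1+s)}{h(u)}\int_J\theta^se^{-\theta u}d\theta .
$$

It suffices to show that

$$
\Psi(u)\le\rho\int_J\theta^ze^{-\theta u}d\theta+Ce^{-u}. \tag{14}
$$

Wherever $h(u)=u^s$, the identity $R(z)=\rho$ gives

$$
\Psi(u)\le\Gamma(1+s)^2u^{-1-z}=\rho\int_0^\infty\theta^ze^{-\theta u}d\theta . \tag{15}
$$

*Case 1: $z=a$.* Take $h(u)=u^s$ for $u\ge1$, and $h(u)=1/(e(1+s))$ for $u<1$. This is admissible because, for $\theta<1$,

$$
\int_0^1h(u)e^{-\theta u}du\le\frac1{e(1+s)}\le\int_0^1u^se^{-\theta u}du .
$$

For $u<1$, $\Psi$ is bounded, so (14) holds. For $u\ge1$, combine (15) with

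$$
\int_1^\infty\theta^ae^{-\theta u}d\theta\le e^{-u}\int_1^\infty\theta^ae^{1-\theta}d\theta .
$$

*Case 2: $z=-\gamma$.* Take $h(u)=u^s$. For $u\le1$, combine (15) with $\int_0^1\theta^{-\gamma}d\theta<\infty$. For $u>1$, we have directly $\Psi(u)\le\Gamma(1+s)u^{\gamma/2-1}e^{-u}\le Ce^{-u}$. ∎

**The hidden rate.** Let $\Theta$ have the law proportional to $\nu$ plus an atom of mass $K/\rho$ at $1$. Given $\Theta$, let $V$ and $V'$ be independent exponential variables of rate $\Theta$.

If $\langle g\rangle_1=0$, Lemma 3 says that $\mathbb E\langle g\rangle_\Theta^2\le\rho\,\mathbb Eg(V)^2$. Subtracting $(\mathbb Eg(V))^2$ and using $\rho<1$ gives

$$
\operatorname{Var}\big(\mathbb E[g(V)\mid\Theta]\big)\le\rho\operatorname{Var}g(V). \tag{16}
$$

Adding a constant to $g$ changes neither side. So (16) holds for every bounded $g$.

**The process.** For $\tau>0$, put $Y=1-e^{-\tau\Theta}$ and $x=\mathbb EY$. Take the stationary renewal process on $\mathbb Z$ in which the number of successes between consecutive failures equals $\ell$ with probability

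$$
\mathbb E[Y^2(1-Y)^\ell]/x,\qquad \ell\ge0 .
$$

These probabilities sum to one, and $\ell+1$ has mean $1/x$. So the *pfd* is $x$.

Let $A$ and $B$ count the consecutive successes immediately before and after a fixed cut. Then

$$
P(A=i,B=j)=\mathbb E[Y^2(1-Y)^{i+j}],
$$

so $(A,B)$ has the law of $(\lfloor V/\tau\rfloor,\lfloor V'/\tau\rfloor)$. We realise it in this way.

The past is a function of $A$ and the earlier runs. The future is a function of $B$ and the later runs. The earlier runs, the later runs and the pair $(A,B)$ are mutually independent. For $F,G$ as in (2), put $\bar F=\mathbb E[F\mid A]$ and $\bar G=\mathbb E[G\mid B]$. Then

$$
\operatorname{Cov}(F,G)=\operatorname{Cov}(\bar F,\bar G)=\operatorname{Cov}\big(\mathbb E[\bar F\mid\Theta],\,\mathbb E[\bar G\mid\Theta]\big).
$$

By Cauchy–Schwarz and (16), its absolute value is at most $\rho\sqrt{\operatorname{Var}\bar F\operatorname{Var}\bar G}$. Conditional expectation does not increase variance, so the process is $\rho$-bounded.

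**Its likelihood.** Let $\Lambda(u)=\mathbb Ee^{-u\Theta}$. Then $x=1-\Lambda(\tau)$ and $P(N_n=0)=P(B\ge n)=\Lambda(n\tau)$.

For $u\ge1$, the part $\theta<1$ contributes order $u^{-a}$ to $\Lambda(u)$, and the rest contributes at most $e^{-u}$. For $u\le1$, the part $\theta>1$ contributes order $u^\gamma$ to $1-\Lambda(u)$, and the rest contributes at most $u$. Hence

$$
\Lambda(u)\asymp(1+u)^{-a},\qquad1-\Lambda(u)\asymp\min\{1,u^\gamma\}.
$$

As $\tau$ runs over $(0,\infty)$, $x$ increases continuously over $(0,1)$. For $x\le1/2$, $\tau$ is bounded, so $\tau\asymp x^{1/\gamma}$. Both estimates in Theorem 1(ii) follow. ∎

## Appendix E: Proofs of Theorem 2 and the Corollaries

**Corollary 1.** The upper bound is (6) with $k=0$. For the lower bound, take the process of Theorem 1(ii) with $x=b$, and suppose $P(N_n=0)\le\delta\le1/2$. Its first estimate bounds $nb^{1/\gamma}$ below by a positive constant. Its second then gives $\delta\ge c'(nb^{1/\gamma})^{-a}$. ∎

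**Theorem 2.** Constants may now depend on $\rho,\phi,f,k$. Let $I_n$ be the integral in (7).

Take any feasible prior. By (6), the numerator in (1) is at most

$$
C\int_b^1(1+nx^{1/\gamma})^{-a}f(x)\,dx\le C'I_n .
$$

Here the part over $(1/2,1]$ is at most a constant times the part over $[1/4,1/2]$, because the first factor is decreasing.

Every process with *pfd* $x$ has $P(N_n=0)\ge1-nx$. So the denominator is at least

$$
\frac12\int_0^{\min\{b,1/(2n)\}}f(x)\,dx\ge c\,(n+1/b)^{-\alpha}. \tag{17}
$$

This proves the upper bound in (7).

For the lower bound, draw $X$ from $f$. If $X\in(b,1/2]$, use the process of Theorem 1(ii) with probability $\phi$. In all other cases use i.i.d. outcomes. This prior is feasible and does not depend on $n$. Its numerator is at least $cI_n$.

For i.i.d. outcomes, $P(N_n\le k)\le2^k\,\mathbb E2^{-N_n}\le2^ke^{-nx/2}$. So its denominator is at most

$$
C\int_0^be^{-nx/2}x^{\alpha-1}dx\le C'(n+1/b)^{-\alpha}.
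$$

This proves (7). For fixed $b$ we have $I_n\asymp n^{-a}$. The three cases follow because $R$ is strictly decreasing on $(0,\infty)$. ∎

**Corollary 2.** If $n\le b^{-1/\gamma}$, restricting the integral in (7) to $[b,2b]$ gives $Q_n\ge c$. Such $n$ do not suffice once $\delta$ is small.

If $n\ge b^{-1/\gamma}$, then (7) and $a/\gamma>\alpha$ give $Q_n\asymp n^{\alpha-a}b^{\alpha-a/\gamma}$. Solving $Q_n\le\delta/(1-\delta)$ gives the stated order, which is at least $b^{-1/\gamma}$. ∎

## Appendix F: Proof of Theorem 3

### Part (i)

Take any $\rho'\in(\lim_d r(d),1)$, and choose $d$ with $r(d)\le\rho'$. The subsequence $T_d,T_{2d},\dots$ is $\rho'$-bounded. By (6), the numerator in (1) is $O(n^{-a(\rho')})$, uniformly over feasible priors. Bound (17) still holds, so $Q_n=O(n^{\alpha-a(\rho')})$.

Let $\rho'$ decrease to the limit of $r$. This proves both upper bounds, since $a$ is continuous and $a(\rho')\to\infty$ as $\rho'\to0$.

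If the limit is $\rho>0$, every $\rho$-bounded process obeys $r$. Theorem 2 then supplies the lower bound.

### Part (ii): Convergent Sum

Take a process with *pfd* $x\ge b$, and let $\sigma(m)^2=\operatorname{Var}N_m$. Shifting the second half of $N_{2m}$ forward by $d$ demands adds $d$ terms and removes $d$ terms. Hence

$$
\sigma(2m)\le\sqrt{2(1+r(d))}\,\sigma(m)+2d\sqrt x .
$$

Put $v_j=\sigma(2^j)/\sqrt{2^jx}$ and $d_j=\lceil2^{j/4}\rceil$. Then $v_0\le1$ and

$$
v_{j+1}\le(1+r(d_j))\,v_j+4\cdot2^{-j/4}.
$$

By monotonicity of $r$, the sum $\sum_jr(d_j)$ converges. So $v_j$ is bounded in terms of $r$ alone. Chebyshev's inequality gives $P(N_{2^j}=0)\le C/(2^jb)$, and hence $n^*(b,\delta)=O(1/b)$.

### Part (ii): Divergent Sum

We construct failures that arrive in arbitrarily large clusters while obeying $r$.

**The process.** Fix an integer $M\ge2$ and put $\kappa=1/(4M^4)$. Since $\sum_\ell r(M\ell)/\ell=\infty$, there is a finitely supported probability mass function $\zeta$ on $\{1,2,\dots\}$ with $\zeta(\ell)\le\kappa\,r(M\ell)/\ell$.

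If $j$ summands total $m$, one of them is at least $m/j$. Conditioning on the others gives

$$
\zeta^{*j}(m)\le j\max_{\ell\ge m/j}\zeta(\ell)\le M^2\kappa\,\frac{r(m)}m\qquad(1\le j\le M). \tag{18}
$$

For a nonempty set $E\subset\mathbb Z$ of at most $M$ points, let $\omega(E)$ be the product of $\zeta$ over its consecutive spacings. Singletons have weight one. Call $E$ a *cluster* if $\omega(E)>0$. Independently for each cluster, place a Poisson number of copies with mean $\eta\,\omega(E)$. A demand fails if some placed cluster contains it. This process is stationary.

The clusters with a given first point have total weight $M$, as do those with a given last point. Those containing a given point have total weight $M(M+1)/2$. Choose $\eta$ so that the *pfd*, $1-e^{-\eta M(M+1)/2}$, equals $b$. If $D$ is the largest span of a cluster, then

$$
P(N_n=0)\ge e^{-\eta M(n+D)}=(1-b)^{2(n+D)/(M+1)} .
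$$

Here $D$ does not depend on $b$. Once we show that the process obeys $r$, it follows that

$$
\liminf_{b\to0}\,b\,n^*(b,\delta)\ge\tfrac12(M+1)\ln(1/\delta).
$$

Since $M$ is arbitrary, this will finish the proof.

**One cluster.** Fix $d\ge1$. The *left part* and *right part* of a cluster are its intersections with $(-\infty,0]$ and $[d,\infty)$. Let $u$ be a nonempty left part, ending at $-A$. Let $v$ be a nonempty right part, starting at $d+B$. Write $\mu(u)$, $\mu(v)$ and $\mu(u,v)$ for the mean numbers of placed clusters with the indicated parts.

Since $u$ and $v$ are themselves clusters, $\mu(u)\ge\eta\,\omega(u)$ and $\mu(v)\ge\eta\,\omega(v)$. Summing over the points between the two parts and using (18),

$$
\mu(u,v)\le\eta\,\omega(u)\omega(v)\sum_{j=1}^M\zeta^{*j}(A+B+d)\le\eta\,\omega(u)\omega(v)\,\frac{M^3\kappa\,r(d)}{A+B+1}.
$$

Let $g$ and $h$ be finitely supported functions of nonempty left and right parts, with norms taken in $\ell^2(\mu)$. Let $\tilde g(A)$ be the sum of $\omega(u)|g(u)|$ over the parts ending at $-A$, and define $\tilde h(B)$ likewise. By Cauchy–Schwarz, $\sum_A\tilde g(A)^2\le(M/\eta)\|g\|^2$, and similarly for $h$.

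Hilbert's inequality [14] states that the matrix $\big(1/(A+B+1)\big)_{A,B\ge0}$ has norm at most $\pi$ on $\ell^2$. Therefore

$$
\Big|\sum_{u,v}\mu(u,v)g(u)h(v)\Big|\le\pi M^4\kappa\,r(d)\,\|g\|\|h\|\le r(d)\,\|g\|\|h\| .
$$

Write this bilinear form as $\langle g,\mathcal Kh\rangle$, so that $\|\mathcal K\|\le r(d)\le1$.

**All clusters.** Let $Z_u$ count the placed clusters with left part $u$. These counts are independent Poisson variables, and they determine the past. Define

$$
e(g)=\prod_u(1+g(u))^{Z_u}e^{-\mu(u)g(u)},
$$

and define $e'(h)$ in the same way from the right parts. The Poisson generating function gives

$$
\mathbb Ee(g)=1,\qquad\mathbb E\,e(g_1)e(g_2)=e^{\langle g_1,g_2\rangle},\qquad\mathbb E\,e(g)e'(h)=e^{\langle g,\mathcal Kh\rangle}.
$$

For finite sums $F=\sum_ic_ie(g_i)$ and $G=\sum_ic_i'e'(h_i)$, put $F_j=\sum_ic_ig_i^{\otimes j}$ and $G_j=\sum_ic_i'h_i^{\otimes j}$. Expanding the exponentials gives

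$$
\operatorname{Var}F=\sum_{j\ge1}\frac{\|F_j\|^2}{j!},\qquad
\operatorname{Var}G=\sum_{j\ge1}\frac{\|G_j\|^2}{j!},\qquad
\operatorname{Cov}(F,G)=\sum_{j\ge1}\frac{\langle F_j,\mathcal K^{\otimes j}G_j\rangle}{j!}.
$$

Since $\|\mathcal K^{\otimes j}\|\le r(d)$ for every $j\ge1$, we get

$$
|\operatorname{Cov}(F,G)|\le r(d)\sqrt{\operatorname{Var}F\operatorname{Var}G}.
$$

Such sums are dense in the square-integrable functions of the respective counts. Indeed, a function orthogonal to every $e(g)$ has zero conditional expectation given any finitely many $Z_u$, by uniqueness of power series coefficients, and so it vanishes. The inequality therefore holds for all bounded functions of the past and of the future at lag $d$. Thus the process obeys $r$. ∎
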